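# Laws of the iterated and the single logarithm for Legendre regression estimators at zeros of the variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constant in Härdle's (1984) law of the iterated logarithm for the Legendre regression estimator is zero at a point $x$ where the conditional variance vanishes. We study the exact almost sure rate there. The design density has compact support in $(-1,1)$, and the degree is regularly varying with index in $(0,1)$ and skips no large integer. The centered numerator of the error obeys a law of the *single* logarithm if and only if $(Y-m(x))/(X-x)$ has a finite second moment. The constant is explicit and can depend on whether $\pi^{-1}\arccos x$ is rational. When this moment is infinite, we assume regular variation and a Lyapunov condition. The iterated logarithm then persists at zeros of order less than one, while at zeros of order one the rate is given by a convex minorant formula of random energy type. Under smoothness conditions that make the bias negligible, the same laws hold for the estimator itself.

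*AMS 2020 subject classifications.* Primary 60F15; secondary 60G15, 62G08.

*Key words and phrases.* Orthogonal polynomial estimation, law of the iterated logarithm, law of the single logarithm, generalized random energy model.

## 1. Introduction and background

Consider independent copies $(X_i,Y_i)$ of a pair $(X,Y)$, where $X$ has a density $f$ on $(-1,1)$. Write $m(x)=E(Y\mid X=x)$ and $V^2(x)=\operatorname{var}(Y\mid X=x)$. With $p_0,p_1,\dots$ the orthonormal Legendre polynomials, the orthogonal polynomial estimator with $r=r(n)$ terms is

$$\tilde m_n(x)=\frac{\sum_{i=1}^nK_r(X_i)Y_i}{\sum_{i=1}^nK_r(X_i)},\qquad K_r(u)=\sum_{j=0}^{r-1}p_j(x)p_j(u).\tag{1.1}$$

Building on the work of Hall (1981) on density estimators, Härdle (1984, Theorem 5) obtained under regularity conditions the law of the iterated logarithm (LIL)

$$\limsup_{n\to\infty}\pm[\tilde m_n(x)-m(x)]\Big(\frac{n}{2r\log\log n}\Big)^{1/2}=\Big(\frac{V^2(x)}{\pi f(x)}\Big)^{1/2}(1-x^2)^{-1/4}\quad\text{a.s.}\tag{1.2}$$

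He found a law of the same form for the Nadaraya-Watson estimator.

We ask what replaces (1.2) when $V(x)=0$. This happens for binary responses where the success probability reaches 0 or 1, for multiplicative noise at a zero of $m$, and at every point when the responses are free of noise. One might expect only the power of $r$ to change, but the logarithm changes too. If $V^2(u)\sim\rho|u-x|^\gamma$ with $\rho>0$, then under the conditions of the Corollary in Section 5 the exact almost sure order of the error is

$$\Big(\frac{r^{1-\gamma}\log\log n}{n}\Big)^{1/2}\ \ (0\le\gamma<1),\qquad \frac{\log r}{n^{1/2}}\ \ (\gamma=1),\qquad \Big(\frac{\log r}{n}\Big)^{1/2}\ \ (\gamma>1).$$

We find the constant in each case. Compactly supported Lipschitz kernels have no transition at $\gamma=1$.

The reason is that the weight $K_r(u)$ decays slowly in $|u-x|$ and changes sign whenever $r$ grows by an amount of order $1/|u-x|$. If $V(x)>0$, the variance comes from distances of order $1/r$, and the estimator makes about $\log n$ nearly independent attempts at a large value before time $n$. If $V(x)=0$, distant observations may dominate, and their contribution is renewed about $r(n)$ times. At $\gamma=1$ all intermediate distances can matter.

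The theorems of Hall (1981) and Härdle (1984) require the correlation between estimators with asymptotically equal smoothing parameters to tend to one. This fails here for $\gamma\ge1$. Csörgő and Hall (1982) studied upper and lower classes for triangular arrays. Deheuvels and Mason (1994) and Einmahl and Mason (1997) developed a general LIL theory for local empirical processes, which concerns weights supported in a shrinking neighborhood of $x$. Paparoditis and Politis (2016) proved asymptotic normality of nonparametric density estimators at zeros of the density. We know of no earlier exact strong law for series estimators at such points.

Single logarithms are familiar from random trigonometric polynomials (Salem and Zygmund, 1954), stationary Gaussian sequences (Pickands, 1967) and arrays with independent rows (Hu and Weber, 1992). Buraczewski, Iksanov and Kotelnikova (2023) found both kinds of logarithm for sums of independent indicators. The hull formula for a Gaussian maximum comes from Derrida's (1985) generalized random energy model. See Capocaccia, Cassandro and Picco (1987), Bovier and Kurkova (2004) and, for a field without an exact tree structure, Arguin and Ouimet (2016). We borrow that formula and the idea of comparison with a tree. Since our variance profile need not have a nondegenerate limiting shape, we prove the estimates that we need.

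Section 2 states the laws for centered sums and Section 3 proves them. Section 4 evaluates the critical rate, and Section 5 returns to (1.1).

## 2. Strong laws for the Legendre triangular array

Let $(X,Z),(X_1,Z_1),\dots$ be i.i.d. with $E|Z|<\infty$. For (1.1) we shall take $Z=Y-m(x)$. Throughout the paper $x=\cos\theta$ is fixed with $0<\theta<\pi$, and we assume that

$$\text{the density $f$ of $X$ has compact support in }(-1,1),\tag{2.1}$$

$$r(n)\text{ is regularly varying of index }\alpha\in(0,1),\qquad r(n+1)-r(n)\in\{0,1\}\text{ for large }n.\tag{2.2}$$

An example is $r(n)=\lfloor n^\alpha\rfloor$. Put

$$S_n(r)=\sum_{i=1}^n\{K_r(X_i)Z_i-EK_r(X)Z\},\qquad S_n=S_n(r(n)),\qquad \zeta=\frac{Z}{X-x},$$

and abbreviate $T=\log r(n)$ and $L=\log\log n$. The letters $c,C$ denote positive constants that may change from line to line.

Let $\kappa(x)=\sup_{r\ge1}\sin(2r\theta)$. If $\theta/\pi$ is irrational, then $\kappa(x)=1$. If $\theta/\pi$ has denominator $d$ in lowest terms, then $\kappa(x)$ equals $1$, $\cos(\pi/d)$ or $\cos(\pi/(2d))$ according as $d\equiv0 \pmod 4$, $d\equiv2\pmod 4$ or $d$ is odd.

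**THEOREM 1.** *If $E\zeta^2<\infty$, then*

$$\limsup_{n\to\infty}\pm S_n/(2n\log r(n))^{1/2}=\tau\quad\text{a.s.},$$

*where*

$$\tau^2=\frac1{2\pi^2\sqrt{1-x^2}}\left\{E\,\frac{\zeta^2(1-xX)}{\sqrt{1-X^2}}+\kappa(x)\left|E\,\frac{\zeta^2(x-X)}{\sqrt{1-X^2}}\right|\right\}.\tag{2.3}$$

*If $E\zeta^2=\infty$, then $\limsup|S_n|/(n\log n)^{1/2}=\infty$ a.s.*

To find the rate in the second case, let $EZ^2<\infty$ and $w(u)=f(u)E(Z^2\mid X=u)$. We assume that

$$w(x\pm t)/R(t)\to c_\pm\quad(t\downarrow0),\qquad c_++c_-=1,\tag{2.4}$$

where $R$ is regularly varying at $0$ with index $\gamma$. Let $H_r(u)=\min(r,|u-x|^{-1})$ and $\beta_r^2=EH_r^2(X)Z^2$. We also need the Lyapunov condition

$$E|H_{r(n)}(X)Z|^\nu=O\big(n^{\nu/2-1-c}\beta_{r(n)}^\nu\big)\quad\text{for some }\nu\in(2,3],\ c>0.\tag{2.5}$$

Lemma 5 below gives simple conditions under which (2.5) holds for every $\alpha\in(0,1)$.

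For a nondecreasing function $F\ge0$ on $[0,h]$, let $\check F$ be the greatest convex function on $[0,h]$ that vanishes at $0$ and lies below $F$. Define

$$\Psi(F,h)=\int_0^h\big(2\check F'(t)\big)^{1/2}\,dt.$$

The variance profile is

$$D(t)=(2\pi^2)^{-1}E\zeta^2I(|X-x|>e^{-t}),\qquad D_n(t)=D(\min(t,T)).$$

**THEOREM 2.** *Suppose that $EZ^2<\infty$ and $E\zeta^2=\infty$, and that (2.4) and (2.5) hold with $-1<\gamma\le1$. Then*

$$\limsup_{n\to\infty}\pm S_n/(n^{1/2}\psi(n))=1\quad\text{a.s.},\tag{2.6}$$

*where $\psi$ is given as follows.*

(a) *If $\gamma<1$, then $\psi^2(n)=2\sigma^2(r(n))\log\log n$, with*

$$\sigma^2(r)=c_\gamma(1-x^2)^{(\gamma-1)/2}\,rR(1/r),\qquad c_\gamma=\pi^{-2}\int_0^\infty y^{\gamma-2}\sin^2y\,dy.$$

(b) *If $\gamma=1$, then $\psi(n)=\Psi(D_n,\ \log r(n)+\log\log n)$.*

Since $c_0=1/(2\pi)$, part (a) agrees with the law of Hall and Härdle when $w$ is continuous and positive at $x$. When $0<E\zeta^2<\infty$ we put $\psi(n)=\tau(2T)^{1/2}$, so that Theorem 1 also takes the form (2.6).

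## 3. Proofs

We use the uniform convergence theorem, Karamata's theorem and Potter's bounds for regularly varying functions (Bingham, Goldie and Teugels, 1987). We also use three standard facts about the maximum $M$ of finitely many centered jointly Gaussian variables (Boucheron, Lugosi and Massart, 2013).

- If all variances are at most $v$, then $Ee^{\lambda(M-EM)}\le e^{\lambda^2v/2}$ for all real $\lambda$ (concentration).
- Increasing the variances of all pairwise differences cannot decrease $EM$ (Sudakov-Fernique).
- $EM$ is at most a constant times Dudley's entropy integral.

We write $e_N$ for the expected maximum of $N$ independent standard normal variables, so that $e_N\sim(2\log N)^{1/2}$.

**LEMMA 1.** (i) *$\Psi(F,h)$ is the supremum of $\int_0^h(2a)^{1/2}$ over functions $a\ge0$ with $\int_0^ta\le F(t)$ for all $t\le h$. In particular it is nondecreasing in $F$ and in $h$.*

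(ii) *If $F_1\le cF_2+M$ with $M\ge0$, then $\Psi(F_1,h)\le c^{1/2}\Psi(F_2,h)+(2Mh)^{1/2}$.*

(iii) *For $0\le h'<h$,*

$$[2(h-h')F(h')]^{1/2}\le\Psi(F,h)\le\Psi(F,h')+[2(h-h')F(h)]^{1/2}.$$

**PROOF.** The function $\check F'$ is admissible in (i). The nondecreasing rearrangement of an admissible $a$ is again admissible, so we may assume that $a$ is nondecreasing. Then $\int_0^ta\le\check F(t)$. For the nonincreasing function $\lambda=[2/(\check F'+\varepsilon)]^{1/2}$, integration by parts gives $\int\lambda a\le\int\lambda\check F'$. Hence

$$\int(2a)^{1/2}\le\int(1/\lambda+\lambda a/2)\le\int[2(\check F'+\varepsilon)]^{1/2},$$

and (i) follows as $\varepsilon\downarrow0$.

For (ii), split $a$ where its integral reaches $M$, and apply the Cauchy-Schwarz inequality to the first piece. For (iii), take $a=F(h')/(h-h')$ on $[h',h]$ to get the lower bound, and use Cauchy-Schwarz on $[h',h]$ to get the upper bound. ∎

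For $u=\cos\varphi$ put $\delta=\varphi-\theta$ and

$$A(u)=\frac{\sin((\varphi+\theta)/2)}{\pi(\sin\theta\sin\varphi)^{1/2}(x-u)},\qquad B(u)=\frac{\sin(\delta/2)}{\pi(\sin\theta\sin\varphi)^{1/2}(x-u)},$$

$$k_r(u)=A(u)\sin(r\delta)-B(u)\cos(r\delta+2r\theta).$$

Since $x-u=2\sin((\varphi+\theta)/2)\sin(\delta/2)$, the functions $B$ and $\delta A$ are bounded on the support of $f$.

**LEMMA 2.** *Uniformly for $u\ne x$ in the support of $f$ and $r\ge2$,*

$$|K_r(u)-k_r(u)|\le Cr^{-1}(\log r)H_r(u),\qquad |K_r(u)|+|k_r(u)|\le CH_r(u).$$

**PROOF.** Laplace's formula (Szegő, 1975, Theorem 8.21.2) gives

$$p_j(\cos\varphi)=(2/(\pi\sin\varphi))^{1/2}\cos((j+\tfrac12)\varphi-\pi/4)+O(1/(j+1)),$$

uniformly on compact subsets of $(0,\pi)$. Insert this in the Christoffel-Darboux formula

$$(x-u)K_r(u)=r(4r^2-1)^{-1/2}[p_r(x)p_{r-1}(u)-p_{r-1}(x)p_r(u)].\tag{3.1}$$

The product formulas for cosines yield $(x-u)K_r(u)=(x-u)k_r(u)+O(1/r)$. This proves the first bound for $|u-x|\ge1/r$.

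For the remaining $u$, sum the relation

$$p_j(x)p_j(u)=\frac{\cos((j+\frac12)\delta)+\sin((j+\frac12)(\varphi+\theta))}{\pi(\sin\theta\sin\varphi)^{1/2}}+O\Big(\frac1{j+1}\Big)$$

over $j<r$ to obtain $K_r=A\sin(r\delta)+O(\log r)$. Finally, $|k_r|\le CH_r$ follows from the definition. ∎

The next lemma is Lindeberg's method applied to a smoothed maximum, as in Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2013).

**LEMMA 3.** *Let $\xi_1,\dots,\xi_j$ be i.i.d. centered vectors in $\mathbb R^d$, and let $G$ be centered Gaussian with the same covariance. Let $M,M'$ be the largest coordinates of $j^{-1/2}\sum\xi_i$ and of $G$, in either order. For $\nu\in(2,3]$, $h>0$ and real $y$,*

$$P(M>y+h)\le P(M'>y)+C(\log2d)^5h^{-\nu}j^{1-\nu/2}E\|\xi_1\|_\infty^\nu.$$

**PROOF.** Let $\lambda=2h^{-1}\log2d$ and $F(z)=\lambda^{-1}\log\sum_ke^{\lambda z_k}$. Then $0\le F(z)-\max z_k\le h/2$. Let $\chi$ increase smoothly from $0$ to $1$ on $[y+h/2,y+h]$, with $|\chi^{(l)}|\le Ch^{-l}$ for $l\le3$.

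For $l=2,3$, the $l$th derivative of $\chi\circ F$ in a direction $z$ is bounded by $C\lambda^l\|z\|_\infty^l$. The remainder in its second order Taylor expansion is therefore at most $C\lambda^\nu\|z\|_\infty^\nu$. Replacing the $\xi_i$ one at a time by independent copies of $G$ changes the expectation of $\chi\circ F$ by at most

$$C\lambda^\nu j^{1-\nu/2}(E\|\xi_1\|_\infty^\nu+E\|G\|_\infty^\nu).$$

It remains to note that $E\|G\|_\infty^\nu\le C(\log2d)^{\nu/2}E\|\xi_1\|_\infty^\nu$. ∎

For $0<\eta\le1$ let $I_n=\{r(n'):n\le n'\le(1+\eta)n\}$. By (2.2), for large $n$ this is an interval of integers in $[r(n),2r(n)]$, and $|I_n|\sim((1+\eta)^\alpha-1)r(n)$.

Say that a centered Gaussian sequence $(G_r)$ *has level $\psi$* if for each $\varepsilon\in(0,1)$ there is $c>0$ such that, for every sufficiently small $\eta$ and all large $n$,

$$\begin{aligned}P\{\max_{I_n}|G_r|>(1+\varepsilon)\psi(n)\}&\le(\log n)^{-1-c},\\ P\{\max_{I_n}G_r>(1-\varepsilon)\psi(n)\}&\ge(\log n)^{-1+c}.\end{aligned}\tag{3.2}$$

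The following lemma uses no special property of the functions $K_r$.

**LEMMA 4.** *Let $\psi$ be regularly varying, and suppose that for some $\nu\in(2,3]$ and $c>0$,*

$$E\max_{I_n}|K_r(X)Z|^\nu=O(n^{\nu/2-1-c}\psi^\nu(n)).$$

*If the centered Gaussian sequence with the covariances of $(K_r(X)Z)_r$ has level $\psi$, then (2.6) holds.*

**PROOF.** Fix a small $\varepsilon$ and then a small $\eta$. Write $\|z\|_n=\max_{r\in I_n}|z(r)|$. If $j/n$ is bounded away from $0$ and $\infty$, Lemma 3 with $h=\varepsilon\psi(n)$ gives, for large $n$,

$$P\{\|S_j(\cdot)\|_n>(1+2\varepsilon)j^{1/2}\psi(n)\}\le2(\log n)^{-1-c},\tag{3.3}$$

$$P\{\max_{I_n}S_j(r)>(1-2\varepsilon)j^{1/2}\psi(n)\}\ge(\log n)^{-1}.\tag{3.4}$$

Partial sums $U_i$ of i.i.d. vectors in a normed space satisfy $P(\max_{i\le j}\|U_i\|>30y)\le9P(\|U_j\|>y)$ (Montgomery-Smith, 1993). Hence

$$P\{\max_{j\le\eta n}\|S_{n+j}(\cdot)-S_n(\cdot)\|_n>60(\eta n)^{1/2}\psi(n)\}\le18(\log n)^{-1-c}.\tag{3.5}$$

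The bounds (3.3) and (3.5) are summable along any geometrically growing sequence. Take $n_{k+1}=\lfloor(1+\eta)n_k\rfloor$ with $n_0$ large. Almost surely, for large $k$ and $n_k\le n\le n_{k+1}$,

$$|S_n|\le(1+2\varepsilon+60\eta^{1/2})\,n_k^{1/2}\psi(n_k).$$

Letting $\eta$ and then $\varepsilon$ tend to zero proves the upper bound.

Next take $n_k=Q^k$ for a large integer $Q$. By (3.4) and independence, almost surely there are infinitely many $k$ for which some $r\in I_{n_k}$ satisfies

$$S_{n_k}(r)-S_{n_{k-1}}(r)>(1-2\varepsilon)(1-1/Q)^{1/2}n_k^{1/2}\psi(n_k).$$

This $r$ equals $r(n)$ for some $n\in[n_k,(1+\eta)n_k]$. By (3.3) with $j=n_{k-1}$ and by (3.5), for large $k$ the left side differs from $S_n$ by at most $(2Q^{-1/2}+60\eta^{1/2})n_k^{1/2}\psi(n_k)$. Let $Q\to\infty$, $\eta\to0$ and $\varepsilon\to0$. The same argument applies to $-Z$. ∎

**Reduction to a trigonometric process.** Suppose either that $\zeta$ is bounded and not a.s. zero, or that the hypotheses of Theorem 2 hold. We first check that

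$$\psi\text{ is regularly varying},\qquad\beta_{r(n)}^2L=O(\psi^2(n)).\tag{3.6}$$

For bounded $\zeta$ this is clear, even with $o$ in place of $O$. In case (a), Karamata's theorem gives $\beta_r\asymp\sigma(r)$. In case (b) it shows that $D(\log y)$ is slowly varying and that $yR(1/y)=o(D(\log y))$. Therefore

$$D(t+O(1))\sim D(t),\qquad\beta_r^2\sim2\pi^2D(\log r).\tag{3.7}$$

Since $D(t)\to\infty$, Lemma 1(iii) gives

$$\psi^2(n)\ge2LD(T),\qquad\psi^2(n)/T\to\infty.\tag{3.8}$$

Lemma 1 and (3.7) now show that $\psi(n')\sim\psi(n)$ uniformly for $n\le n'\le2n$. This proves (3.6). The moment condition of Lemma 4 follows from Lemma 2, together with (2.5) or the boundedness of $\zeta$.

Call a centered Gaussian family indexed by $I_n$ *negligible* if, for each $\varepsilon>0$ and large $n$, its maximal modulus exceeds $\varepsilon\psi(n)$ with probability at most $(\log n)^{-2}$. Adding such a family does not affect the property of having level $\psi$. By concentration, a family with largest variance $v$ is negligible if its expected maximal modulus is $o(\psi)$ and $vL=o(\psi^2)$. In particular, $vT=o(\psi^2)$ suffices.

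Let $W$ be the centered Gaussian process with $EW(g)W(g')=\int gg'w$. Let $(G_r)$ be the Gaussian sequence in Lemma 4, and put $\mu_r=EK_r(X)Z$. Then $(W(K_r))$ has the law of $(G_r+\mu_r\xi)$, where $\xi$ is an independent standard normal variable. For each $t>0$,

$$|\mu_r|\le C\beta_rP(|X-x|\le t)^{1/2}+Ct^{-1}E|Z|.$$

Thus $\mu_r$ is bounded if $\zeta$ is, and $\mu_r=o(\beta_r)$ if $E\zeta^2=\infty$. In both cases $(\mu_r\xi)$ is negligible. So is $(W(K_r-k_r))$, by Lemma 2. *It therefore suffices to show that $(W(k_r))$ has level $\psi$.*

**PROOF OF THEOREM 1.** *Bounded $\zeta$.* We may assume $\tau>0$. The functions $A^2w$, $ABw$ and $B^2w$ are integrable. By the product formulas and the Riemann-Lebesgue lemma, $\int k_rk_{r'}w\to0$ as $|r-r'|\to\infty$, uniformly in $r,r'$, and

$$\int k_r^2w=\tau_1+\tau_2\sin(2r\theta)+o(1),\qquad\tau_1=\tfrac12\int(A^2+B^2)w,\quad\tau_2=\int ABw.$$

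The identities

$$\sin^2\tfrac{\varphi+\theta}2+\sin^2\tfrac\delta2=1-xu,\qquad2\sin\tfrac{\varphi+\theta}2\sin\tfrac\delta2=x-u$$

show that $\tau^2=\tau_1+\kappa(x)|\tau_2|$. The closure of $\{\sin2r\theta\}$ is symmetric about zero, so $\tau^2$ is the supremum of $\tau_1+\tau_2\sin2r\theta$. The first inequality in (3.2) follows from a union bound.

The set of $r$ with $\tau_1+\tau_2\sin2r\theta>(1-\varepsilon)\tau^2$ has bounded gaps, by periodicity or by minimality of an irrational rotation. Hence $I_n$ contains $N\ge cr(n)$ indices for which all pairwise differences of the $W(k_r)$ have variance at least $2(1-3\varepsilon)\tau^2$. By Sudakov-Fernique, the expected maximum is at least $(1-3\varepsilon)^{1/2}\tau e_N$. As $\varepsilon$ is arbitrary, concentration gives the second inequality in (3.2).

*Square integrable $\zeta$.* We claim that

$$\limsup|S_n|/(n\log n)^{1/2}\le C\|\zeta\|_2\quad\text{a.s.},\tag{3.9}$$

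with $C$ independent of $Z$. Assume $\|\zeta\|_2>0$. By Lemma 2, $|K_r(X)Z|\le C_0|\zeta|$. For $i\ge3$, split $Z_i$ according to whether $|\zeta_i|$ exceeds $y_i=\|\zeta\|_2(i/\log i)^{1/2}$.

By Bernstein's inequality, the centered sum of the small parts exceeds $5C_0\|\zeta\|_2(n\log n)^{1/2}$ in modulus with probability at most $2n^{-2}$. For the large parts, the bound $\sum_{3\le i\le j}(i\log i)^{-1/2}\le C(j/\log j)^{1/2}$ gives

$$\sum_i(i\log i)^{-1/2}E|\zeta|I(|\zeta|>y_i)\le C\|\zeta\|_2.$$

By Kronecker's lemma, the large parts and their means contribute $o((n\log n)^{1/2})$ a.s. This proves (3.9).

Now apply the bounded case to $ZI(|\zeta|\le M)$, with constant $\tau_{(M)}$ say, and apply (3.9) to $ZI(|\zeta|>M)$. Since $\tau_{(M)}\to\tau$ as $M\to\infty$, the first assertion follows.

*The converse.* Let $E\zeta^2=\infty$. Then $\tau_{(M)}\to\infty$, because $1-xX\ge1-|x|$. Put $z_n=(2nT)^{1/2}$. Each fixed observation contributes a bounded amount to $\sum_iK_r(X_i)Z_i$, so $\ell=\limsup|S_n|/z_n$ is a.s. constant by the zero-one law.

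Form a second sample with the same law as follows. Keep the observations with $|\zeta_i|>M$, and redraw the others independently from the conditional law given $|\zeta|\le M$. Let $S_n'$ be its centered sum, and let $U_n,U_n'$ be the centered sums for $ZI(|\zeta|\le M)$ in the two samples. Then $S_n-S_n'=U_n-U_n'$.

Condition on the first sample, and choose a subsequence along which $U_n/z_n\to\tau_{(M)}$. The conditional variance of $U_n'$ is $O(n)$. Its conditional mean is $O((nL)^{1/2})$, by the classical LIL for the number of redrawn observations. Thus $U_n'/z_n\to0$ almost surely along a further subsequence. It follows that $2\ell\ge\tau_{(M)}$ for every large $M$, so $\ell=\infty$. ∎

**PROOF OF THEOREM 2.** In both cases $\psi^2/T\to\infty$, so every Gaussian family with bounded variances is negligible. We may thus drop the term of $k_r$ that contains $B$. What remains has the law of

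$$\hat G_r=\int_0^\pi\sin(rt)\,q(t)^{1/2}\,d\mathcal W(t),$$

where $\mathcal W$ is Brownian motion and $q$ is the density of the image of $A^2w\,du$ under $u\mapsto|\delta|$. As $\delta\to0$, we have $A^2\sim(\pi\delta\sin\theta)^{-2}$ and $|u-x|\sim|\delta|\sin\theta$. So (2.4) gives

$$q(t)\sim\pi^{-2}(\sin\theta)^{\gamma-1}R(t)t^{-2}\qquad(t\downarrow0).\tag{3.10}$$

Also, $q$ is integrable away from zero.

*Case* (a). By (3.10) and Potter's bounds, $E\hat G_r^2\sim\sigma^2(r)$, and for $r,r'\in I_n$,

$$E(\hat G_r-\hat G_{r'})^2\le\int\min\{(r-r')^2t^2,4\}\,q(t)\,dt\le C\sigma^2(r(n))\Big(\frac{|r-r'|}{r(n)}\Big)^{(1-\gamma)/2}.$$

Dudley's bound gives $E\max_{I_n}|\hat G_r|=O(\sigma(r(n)))$. The largest variance on $I_n$ is asymptotic to $(1+\eta)^{\alpha(1-\gamma)}\sigma^2(r(n))$. Concentration therefore gives the first inequality in (3.2) for small $\eta$. The normal tail at the single index $r(n)$ gives the second.

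*Case* (b), *Step 1: decomposition into scales.* Here $tq(t)$ is slowly varying and $\frac12\int_{e^{-t}}^\pi q\sim D(t)$. Fix a large even integer $b$, to be chosen in terms of $\varepsilon$ only, and put $\Delta=\log b$. Define

$$J_i=(b^{-i-1},b^{-i}],\qquad v_i=\tfrac12\int_{J_i}q,\qquad G_r^i=\int_{J_i}\sin(rt)\,q(t)^{1/2}\,d\mathcal W(t).$$

The processes $G^i$ are independent.

For $y\ge b^{i+1}$, the second mean value theorem gives $|\int_{J_i}t^{-1}\cos(yt)\,dt|\le2$, whereas $\int_{J_i}t^{-1}dt=\Delta$. By the uniform convergence theorem there is $i_0=i_0(b)\ge1$ such that $v_i>0$ and

$$\Big|\int_{J_i}\cos(yt)\,q(t)\,dt\Big|\le6v_i/\Delta\qquad(i\ge i_0,\ y\ge b^{i+1}).$$

For $i\ge i_0$ and $r,r'\ge b^{i+1}$ it follows that

$$|E(G_r^i)^2-v_i|\le3v_i/\Delta,\qquad E(G_r^i-G_{r'}^i)^2\ge2(1-9/\Delta)v_i\quad\text{if }|r-r'|\ge b^{i+1}.\tag{3.11}$$

Define $k$ by $b^{k+1}\le r(n)<b^{k+2}$. The part of $\hat G$ from $t>b^{-i_0}$ has bounded variances and is negligible. The part from $t\le b^{-k-1}$ vanishes at $r=0$. By integrating its derivative in $r$, we see that its standard deviations and its expected maximal modulus on $I_n$ are at most

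$$2b^{k+2}\Big(\int_0^{b^{-k-1}}t^2q(t)\,dt\Big)^{1/2}=o(D(T)^{1/2}).$$

The last estimate is Karamata's theorem. By (3.8), this part is negligible too. It remains to treat $G_r^*=\sum_{i=i_0}^kG_r^i$.

*Step 2: the discrete minorant.* Put $h_i=\Delta$ for $i_0\le i<k$, $h_k=L$, and $V_i=v_{i_0}+\dots+v_i$. Let $F_n$ equal $0$ on $[0,i_0\Delta]$ and $V_i$ on $(i\Delta,i\Delta+h_i]$. On the latter interval $\check F_n$ has a constant slope $a_i>0$.

The $a_i$ are nondecreasing, and $\sum_{l\le i}h_la_l\le V_i$. Moreover, $\{i_0,\dots,k\}$ splits into runs on each of which $a_i$ is constant and $\sum h_ia_i=\sum v_i$. Set

$$\Phi=\Psi(F_n,k\Delta+L)=\sum h_i(2a_i)^{1/2},\qquad\lambda_i=(2/a_i)^{1/2}.$$

Summing over each run, and using Cauchy-Schwarz for the last bound, we obtain

$$\sum h_i/\lambda_i=\sum\lambda_iv_i/2=\Phi/2,\qquad\sum(2v_i)^{1/2}\le\Delta^{-1/2}\sum(2h_iv_i)^{1/2}\le\Delta^{-1/2}\Phi.\tag{3.12}$$

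By (3.7), for each $c>1$ there is an $M$, independent of $n$, with $F_n\le cD_n+M$ and $D_n\le cF_n+M$ on $[0,k\Delta+L]$. Also $0\le T-k\Delta\le2\Delta$. Lemma 1 and (3.8) therefore show that $\Phi\sim\psi(n)$.

*Step 3: the upper bound.* An *$i$-cell* is a nonempty set $I_n\cap[jb^i,(j+1)b^i)$ with $j$ an integer. For an $i$-cell $Q$ let

$$M_i(Q)=\max_QG_r^i,\qquad U_i(Q)=\max_Q\sum_{l=i_0}^iG_r^l.$$

Since $E|\partial_rG_r^i|\le b^{-i}(2v_i)^{1/2}$, we have $EM_i(Q)\le(2v_i)^{1/2}$. Write $[U]_\lambda=\lambda^{-1}\log Ee^{\lambda U}$. This quantity is nondecreasing in $\lambda>0$ and additive over independent summands. By concentration and (3.11),

$$[M_i(Q)]_{\lambda_i}\le(2v_i)^{1/2}+(1+3/\Delta)\lambda_iv_i/2.$$

Now $U_i(Q)\le M_i(Q)+\max_{Q'}U_{i-1}(Q')$, where $Q'$ runs over the at most $b$ cells of order $i-1$ in $Q$. The two summands are independent, and $\lambda_i\le\lambda_{i-1}$. Thus $\Lambda_i=\max_Q[U_i(Q)]_{\lambda_i}$ satisfies

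$$\Lambda_i\le(2v_i)^{1/2}+(1+3/\Delta)\lambda_iv_i/2+\Delta/\lambda_{i-1}+\Lambda_{i-1},$$

where the last two terms are absent for $i=i_0$. By (3.12),

$$\Lambda_k+(1+1/\Delta)L/\lambda_k\le(1+\Delta^{-1/2}+2/\Delta)\Phi.$$

There are at most $2b^2$ cells of order $k$. Markov's inequality gives

$$P\{\max_{I_n}G_r^*>(1+\Delta^{-1/2}+2/\Delta)\Phi\}\le2b^2(\log n)^{-1-1/\Delta}.$$

For large $b$, this and symmetry give the first inequality in (3.2).

*Step 4: the lower bound.* Choose a constant $k_0=k_0(\eta,b)\ge2$ so large that, with $k'=k-k_0$, the set $I_n$ contains all the integers

$$r(n)+\sum_{i=i_0}^{k'}d_ib^{i+1},\qquad d_i\in\{0,2,\dots,b-2\}.$$

If two of them have their highest differing digit at position $i$, they are at least $b^{i+1}$ apart. By (3.11), the corresponding difference of $G^*$ has variance at least $2(1-9/\Delta)V_i$.

Take $N=\lceil(\log n)^{1-1/\Delta}\rceil$ independent copies of $G^*$. A difference between values of two distinct copies has variance at least $2(1-9/\Delta)V_k$. We compare these copies with the tree process

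$$\Gamma(j,d)=a_*^{1/2}\xi_j+\sum_{i=i_0}^{k'}(\Delta a_i)^{1/2}\xi_{j,d_{k'},\dots,d_i},\qquad a_*=\sum_{i>k'}h_ia_i,$$

where $1\le j\le N$ and all the $\xi$'s are independent standard normal variables. The corresponding variances for $\Gamma$ are at most $2V_i$ and $2V_k$. By Sudakov-Fernique, the maximum $M^*$ over all copies satisfies $EM^*\ge(1-9/\Delta)^{1/2}E\max\Gamma$.

Choosing the best $j$, then the best $d_{k'}$, and so on, gives

$$E\max\Gamma\ge a_*^{1/2}e_N+e_{b/2}\sum_{i\le k'}(\Delta a_i)^{1/2}.$$

On the other hand, Cauchy-Schwarz gives

$$\Phi\le a_*^{1/2}[2(L+k_0\Delta)]^{1/2}+(2\Delta)^{1/2}\sum_{i\le k'}(\Delta a_i)^{1/2}.$$

Hence $EM^*\ge(1-\varepsilon/2)\Phi$ for large $n$, provided that $b$ is large in terms of $\varepsilon$.

All variances are at most $2V_k$, and $2V_k\le\Phi^2/L$ by Lemma 1(iii). Concentration gives $P\{M^*>(1-\varepsilon)\Phi\}\ge1/2$. A single copy therefore exceeds $(1-\varepsilon)\Phi$ with probability at least $1/(2N)$. As $\varepsilon$ is arbitrary, this gives the second inequality in (3.2). ∎

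## 4. The critical case

Assume the hypotheses of Theorem 2(b). The estimates in the reduction and in Step 1, with $b$ arbitrarily large, show that $\operatorname{var}K_{r(n)}(X)Z\sim D(T)$. The classical norming would thus be $(2D(T)L)^{1/2}$. The next theorem says exactly when $\psi$ agrees with it.

**THEOREM 3.** *Under the hypotheses of Theorem 2(b), $\psi^2(n)\sim2D(T)L$ if and only if*

$$D(t-\varepsilon\log t)/D(t)\to0\quad(t\to\infty)\qquad\text{for every }\varepsilon>0.\tag{4.1}$$

In words, the variance with $r/(\log r)^\varepsilon$ terms must be negligible compared with the variance with $r$ terms.

**PROOF.** Note that $T$ runs through the logarithms of all large integers and that $L=\log T+O(1)$. If (4.1) fails, then by (3.7) there is an $\varepsilon>0$ such that, for every sufficiently small $c>0$, $D(T-\varepsilon L)\ge cD(T)$ infinitely often. In Lemma 1(i), spread mass $cD(T)$ uniformly over $[T-\varepsilon L,T]$ and mass $(1-c)D(T)$ uniformly over $[T,T+L]$. This gives

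$$\psi(n)\ge(2D(T)L)^{1/2}[(c\varepsilon)^{1/2}+(1-c)^{1/2}]$$

infinitely often. The bracket exceeds one for small $c$.

If (4.1) holds, there is a $t_0$ such that $D(t-\varepsilon L)\le D(t)/4$ for $t_0\le t\le T$ and large $n$. Cut $[0,T+L]$ at the points $T-j\varepsilon L$, $j\ge1$, until they fall below $t_0$. Lemma 1(iii) gives

$$\psi(n)\le(2D(T)L)^{1/2}\Big[(1+\varepsilon)^{1/2}+\varepsilon^{1/2}\sum_{j\ge1}2^{-j}\Big]+O(1).$$

Together with (3.8), this proves the assertion. ∎

By Lemma 1(ii) and (3.8), we may replace $D$ by an asymptotically equal nondecreasing function when computing $\psi$. We do so in two examples.

**EXAMPLE 1.** Let $w(u)\sim\rho|u-x|\log^\lambda(1/|u-x|)$ with $\rho>0$ and $\lambda>-1$. Then $D(t)\sim\rho t^{1+\lambda}/(\pi^2(1+\lambda))$, and Lemma 1(iii) allows us to replace $T+L$ by $T$. The power function is its own convex minorant if $\lambda\ge0$, while its minorant is the chord if $\lambda\le0$. Thus

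$$\psi(n)\sim\frac{(2\rho)^{1/2}}{\pi}(\log r(n))^{1+\lambda/2}\times\begin{cases}(1+\lambda)^{-1/2},&-1<\lambda\le0,\\(1+\lambda/2)^{-1},&\lambda\ge0.\end{cases}$$

For $\lambda>0$ the constant is strictly smaller than independent degrees would give.

**EXAMPLE 2.** Choose $R$ so that $D(t)\sim\exp(\lambda t/\log t)$ with $\lambda>0$. Replace $D$ by a convex function that vanishes at $0$ and equals this exponential for large $t$. The minorant of $D_n$ follows $D$ up to the point $t_*$ where the tangent passes through $(T+L,D(T))$.

We have $D(T-yL)/D(T)\to e^{-\lambda y}$ and $D'(t)\sim\lambda D(t)/\log t$. Hence $t_*=T-(y+o(1))L$, where $y>0$ solves $e^{\lambda y}=1+\lambda(1+y)$. Put $z=e^{\lambda y}$. By l'Hôpital's rule, $\int_0^{t_*}(2D')^{1/2}\sim2(2D(t_*)L/\lambda)^{1/2}$. Adding the linear piece gives

$$\frac{\psi(n)}{(2D(T)L)^{1/2}}\to\frac{z+1}{(\lambda z)^{1/2}},\qquad z-\log z=1+\lambda,\quad z>1.$$

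This limit is continuous in $\lambda$, tends to $\infty$ as $\lambda\to0$, and tends to $1$ as $\lambda\to\infty$. The standardized sums can therefore obey a LIL with any prescribed constant in $(1,\infty)$.

## 5. Orthogonal polynomial estimators

Besides (1.1), Härdle considered the estimator $m_n'(x)=(nf(x))^{-1}\sum K_r(X_i)Y_i$, which uses a known design density. Say that a function has *smoothness $s>0$* if, for the integer $j$ with $j<s\le j+1$, its $j$th derivative is Hölder continuous of order $s-j$ on $[-1,1]$.

**THEOREM 4.** *Let $f(x)>0$, and let $f$ and $mf$ have smoothness $s$. Suppose that $Z=Y-m(x)$ satisfies either $0<E\zeta^2<\infty$ or the hypotheses of Theorem 2, and that $n^{1/2}r(n)^{-s}\log r(n)=o(\psi(n))$. Then*

$$\limsup_{n\to\infty}\pm n^{1/2}[\tilde m_n(x)-m(x)]/\psi(n)=1/f(x)\quad\text{a.s.}$$

*The same statement holds for $m_n'(x)$ with $Z=Y$.*

**PROOF.** We have $|p_j(u)|\le C(1-u^2)^{-1/4}$ on $(-1,1)$ (Szegő, 1975, Theorem 7.3.3). With (3.1) this gives $|K_r(u)|\le C(1-u^2)^{-1/4}H_r(u)$, so $\int_{-1}^1|K_r|=O(\log r)$. Integration against $K_r$ reproduces the value at $x$ of every polynomial of degree less than $r$. By Jackson's theorem, every $g$ of smoothness $s$ therefore satisfies

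$$\int K_rg=g(x)+O(r^{-s}\log r).\tag{5.1}$$

Let $f_n=n^{-1}\sum K_r(X_i)$. Since $|K_r(X)|\le Cr$ and $EK_r^2(X)\le Cr$, Bernstein's inequality and (5.1) give $f_n\to f(x)$ a.s. Applying (5.1) to $g=(m-m(x))f$ gives

$$f_n\,[\tilde m_n(x)-m(x)]=n^{-1}S_n+O(r^{-s}\log r).$$

The first assertion now follows from (2.6). For $m_n'$, apply (5.1) to $g=mf$. ∎

**LEMMA 5.** *Let (2.4) hold with $0\le\gamma\le1$, and let $E|Z|^\nu<\infty$ for some $\nu\in(2,3]$. Suppose that near $x$ the density $f$ is bounded away from zero and $E(|Z|^\nu\mid X=u)\le C[E(Z^2\mid X=u)]^{\nu/2}$. Then (2.5) holds.*

**PROOF.** Integrating over a small neighborhood of $x$ gives

$$E|H_r(X)Z|^\nu\le C+C\int H_r^\nu w^{\nu/2}\le r^{\nu(1-\gamma/2)-1+o(1)}.$$

Also $\beta_r^\nu=r^{\nu(1-\gamma)/2+o(1)}$. At $r=r(n)$ the ratio is at most $n^{\alpha(\nu/2-1)+o(1)}$, and $\alpha<1$. ∎

**COROLLARY.** *Let $Y=m(X)+V(X)\xi$, where $\xi$ is independent of $X$ and has mean $0$, variance $1$ and a finite absolute moment of some order greater than $2$. Let $f$ and $m$ be twice continuously differentiable on $[-1,1]$, with $f(x)>0$. Let $V$ be bounded, with $V^2(u)\sim\rho|u-x|^\gamma$ as $u\to x$, where $\rho>0$ and $\gamma\ge0$. Assume (2.1) and (2.2) with $\alpha>1/4$, and write $r=r(n)$. Then, almost surely,*

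$$\limsup\pm[\tilde m_n(x)-m(x)]\Big(\frac n{2r^{1-\gamma}\log\log n}\Big)^{1/2}=\Big(\frac{2\rho c_\gamma}{f(x)}\Big)^{1/2}(1-x^2)^{(\gamma-1)/4}\qquad(\gamma<1),$$

$$\limsup\pm[\tilde m_n(x)-m(x)]\frac{n^{1/2}}{\log r}=\frac1\pi\Big(\frac{2\rho}{f(x)}\Big)^{1/2}\qquad(\gamma=1),$$

$$\limsup\pm[\tilde m_n(x)-m(x)]\Big(\frac n{2\log r}\Big)^{1/2}=\frac\tau{f(x)}\qquad(\gamma>1).$$

**PROOF.** Here $w(u)=f(u)[V^2(u)+(m(u)-m(x))^2]$. For $\gamma>1$ we have $0<E\zeta^2<\infty$. For $\gamma\le1$ we have $E\zeta^2=\infty$, condition (2.4) holds with $R(t)=2\rho f(x)t^\gamma$, and Lemma 5 applies. Since $n^{1/2}r^{-2}\log r\to0$, the result follows from Theorem 4 and from Example 1 with $\lambda=0$. ∎

Keep the conditions of the Corollary on $f$, $m$ and $\alpha$. By Theorem 4, the last formula also holds for binary responses with $m(x)\in\{0,1\}$ and for noiseless responses, provided that $Y$ is not a.s. constant. Indeed, in both cases $w(u)=O((u-x)^2)$. For instance, if $Y=X$ and $f$ is symmetric, then

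$$\tau^2=\frac{1+\kappa(x)|x|}{2\pi^2\sqrt{1-x^2}}\;E(1-X^2)^{-1/2}.$$

This constant is discontinuous at every $x\ne0$ for which $\pi^{-1}\arccos x$ is rational with a denominator not divisible by four.

**REMARK.** Kernel sums have no transition at $\gamma=1$. Take the model of the Corollary with $0\le\gamma<2$, and replace $K_r(u)$ by $rK(r(x-u))$, where $K\not\equiv0$ is Lipschitz and vanishes outside $[-1,1]$. The variance of $K_r(X)Z$ is then asymptotic to

$$\sigma^2(r)=\rho f(x)r^{1-\gamma}\int K^2(y)|y|^\gamma\,dy.$$

For $r,r'\in I_n$ we have $|K_r(u)-K_{r'}(u)|\le C|r-r'|\,I(|u-x|\le1/r(n))$. The associated Gaussian sequence thus has increments with standard deviation at most $C\sigma(r(n))|r-r'|/r(n)$. As in case (a) of Theorem 2, it has level $\sigma(r(n))(2L)^{1/2}$. Moreover, $E\max_{I_n}|K_r(X)Z|^\nu=O(r(n)^{\nu/2-1}\sigma^\nu(r(n)))$ for some $\nu\in(2,3]$. Lemma 4 now gives the classical LIL for the centered kernel sums throughout $0\le\gamma<2$.

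## References

ARGUIN, L.-P. and OUIMET, F. (2016). Extremes of the two-dimensional Gaussian free field with scale-dependent variance. *ALEA* **13** 779–808.

BINGHAM, N. H., GOLDIE, C. M. and TEUGELS, J. L. (1987). *Regular Variation*. Cambridge Univ. Press.

BOUCHERON, S., LUGOSI, G. and MASSART, P. (2013). *Concentration Inequalities*. Oxford Univ. Press.

BOVIER, A. and KURKOVA, I. (2004). Derrida's generalized random energy models 2: models with continuous hierarchies. *Ann. Inst. H. Poincaré Probab. Statist.* **40** 481–495.

BURACZEWSKI, D., IKSANOV, A. and KOTELNIKOVA, V. (2023). Laws of the iterated and single logarithm for sums of independent indicators, with applications to the Ginibre point process and Karlin's occupancy scheme. arXiv:2306.15027.

CAPOCACCIA, D., CASSANDRO, M. and PICCO, P. (1987). On the existence of thermodynamics for the generalized random energy model. *J. Statist. Phys.* **46** 493–505.

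CHATTERJEE, S. (2005). A simple invariance theorem. arXiv:math/0508213.

CHERNOZHUKOV, V., CHETVERIKOV, D. and KATO, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* **41** 2786–2819.

CSÖRGŐ, S. and HALL, P. (1982). Upper and lower classes for triangular arrays. *Z. Wahrsch. verw. Gebiete* **61** 207–222.

DEHEUVELS, P. and MASON, D. M. (1994). Functional laws of the iterated logarithm for local empirical processes indexed by sets. *Ann. Probab.* **22** 1619–1661.

DERRIDA, B. (1985). A generalization of the random energy model which includes correlations between energies. *J. Physique Lett.* **46** 401–407.

EINMAHL, U. and MASON, D. M. (1997). Gaussian approximation of local empirical processes indexed by functions. *Probab. Theory Related Fields* **107** 283–311.

HALL, P. (1981). Laws of the iterated logarithm for nonparametric density estimators. *Z. Wahrsch. verw. Gebiete* **56** 47–61.

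HÄRDLE, W. (1984). A law of the iterated logarithm for nonparametric regression function estimators. *Ann. Statist.* **12** 624–635.

HU, T.-C. and WEBER, N. C. (1992). On the rate of convergence in the strong law of large numbers for arrays. *Bull. Austral. Math. Soc.* **45** 479–482.

MONTGOMERY-SMITH, S. J. (1993). Comparison of sums of independent identically distributed random vectors. *Probab. Math. Statist.* **14** 281–285.

PAPARODITIS, E. and POLITIS, D. N. (2016). A note on the behaviour of nonparametric density and spectral density estimators at zero points of their support. *J. Time Ser. Anal.* **37** 182–194.

PICKANDS, J. (1967). Maxima of stationary Gaussian processes. *Z. Wahrsch. verw. Gebiete* **7** 190–223.

SALEM, R. and ZYGMUND, A. (1954). Some properties of trigonometric series whose terms have random signs. *Acta Math.* **91** 245–301.

SZEGŐ, G. (1975). *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., Providence.
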